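# Two-Step Look-Ahead Bayesian Optimization Can Be Superpolynomially Slower than Expected Improvement

Claude

*Autonomous unpublished manuscript*

## Abstract

The two-step look-ahead acquisition function 2-OPT is optimal when two evaluations remain. When it is used at every iteration and performs poorly, the usual explanations are an inaccurate optimizer or a misspecified model. We show that it can lose badly to expected improvement (EI) when neither applies. We study sequential noise-free minimization over a hyperrectangle under a correct, fixed Matérn prior of smoothness $\nu\in\{3/2,5/2,\dots\}$, with loss measured by the best observed value. Suppose the initial design is uniformly random and has a sufficiently large fixed size. Then in every dimension, accurately optimized look-ahead of any fixed depth $k\ge2$ has expected regret at least $n^{-a}$ after $n$ evaluations, for a constant $a$. In contrast, EI and look-ahead with any discount factor below one eventually have expected regret at most $\exp(-n^b)$, with $b>0$. For the one-dimensional Matérn 5/2 model and each $n$, we also construct five observations after which, with high posterior probability, EI finds the global minimizer in one evaluation and look-ahead makes no improvement in $n$ evaluations.

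## 1 Introduction

We study the search for the minimum of an expensive function $f$ on a hyperrectangle $\mathcal A\subset\mathbb R^d$, using exact evaluations made one at a time. Bayesian optimization models $f$ as a Gaussian process (GP) and chooses each evaluation by maximizing an acquisition function. The best known is expected improvement (EI) [Jones et al., 1998], which plans a single evaluation.

Non-myopic acquisition functions plan several. Wu and Frazier [2019] showed how to maximize the two-step acquisition function 2-OPT efficiently, and found it more robust than one-step methods in experiments with a Matérn 5/2 kernel. Jiang et al. [2020] developed methods for deeper look-ahead. We ask how much can be guaranteed by continuing in these two directions, greater accuracy and greater depth.

Existing theory does not settle this question. EI is consistent [Vazquez and Bect, 2010, Bect et al., 2019], and rates are known for fixed objectives [Bull, 2011] and under the prior [Wang et al., 2025]. Yue and Al Kontar [2020] prove that rollout over the entire remaining budget does at least as well as a sequentially improving base policy. They attribute the risk of long horizons to misspecification. In other search problems, deeper look-ahead is known to be harmful in some cases [Nau, 1983, Bulitko et al., 2003]. Repeated replanning is also a familiar cause of procrastination [Akerlof, 1991, Kleinberg and Oren, 2014]. We know of no earlier lower bound showing that look-ahead converges more slowly than EI under a standard, correctly specified GP prior.

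**Contributions.** For fixed Matérn priors of half-integer smoothness $\nu\ge3/2$, we prove three results.

1. Accurately optimized look-ahead of any fixed depth $k\ge2$, started from enough uniformly random points, converges at best polynomially (Theorem 1). Four initial points suffice when $d=1$ and $\nu=5/2$.
2. With any discount factor $\gamma<1$, convergence is stretched-exponential (Theorem 2). The case $\gamma=0$ is EI. We need that case as a benchmark and claim no priority for it.
3. In one dimension there are explicit data after which, with high probability, one step of EI collects all the available improvement and $n$ steps of accurately optimized look-ahead collect none (Theorem 3).

Thus, in the setting of Theorem 1, EI reaches expected regret $\varepsilon$ with $\mathrm{polylog}(1/\varepsilon)$ evaluations, while 2-OPT needs a positive power of $1/\varepsilon$. Neither exact maximization nor a larger fixed depth closes this gap. Sect. 5 discusses the limits of these statements.

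Our proofs borrow several tools. We use the reparameterization of observations by standard normals [Wilson et al., 2018, Wu and Frazier, 2019]. We prove a form of the screening effect [Stein, 2011, Schäfer et al., 2021] by combining Hardy's inequality with the conjugation method of Combes and Thomas [1973]. The upper bound uses a decomposition into independent bumps, in the spirit of local nondeterminism [Berman, 1973]. The main new step is an exchange argument that compares two plans whose values differ by an exponentially small amount.

## 2 The $k$-Step Look-Ahead Acquisition Function

Sect. 2.1 describes the prior and Sect. 2.2 defines the sampling rules. Sect. 2.3 gives the form of the posterior update used in the proofs.

### 2.1 Gaussian process model

The objective $f$ is a GP with constant mean and a Matérn kernel $K$ of smoothness $\nu=p+1/2$, where $p\ge1$ is an integer. The hyperparameters, including one length scale per coordinate, are fixed.

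After affine changes of variables, the mean is $0$, the variance is $1$, the domain is $\mathcal A=\prod_i[0,\ell_i]$, and the spectral density is proportional to $(1+|\omega|^2)^{-\nu-d/2}$. The reproducing kernel Hilbert space $H$ is then the Sobolev space $H^{\nu+d/2}(\mathbb R^d)$. We write $\|\cdot\|$ for its kernel norm.

Given observations on a finite set $D$, let $\mu$, $K_D$ and $\sigma$ be the posterior mean, kernel and standard deviation. Let $f^*=\min f(D)$. Put $H_D=\{\varphi\in H:\varphi|_D=0\}$. The function $\kappa_x=K_D(\cdot,x)$ represents evaluation at $x$ in $H_D$, so

$$\sigma(x)=\|\kappa_x\|=\sup\{\varphi(x):\varphi\in H_D,\ \|\varphi\|\le1\}.\tag{1}$$

### 2.2 Look-ahead rules

Let $\mathrm{EI}(x)=\mathbb E[(f^*-f(x))^+\mid D]$. For a discount factor $\gamma\in[0,1]$, set $V_0=0$ and

$$Q_k(x)=\mathrm{EI}(x)+\gamma\,\mathbb E[V_{k-1}(D\cup\{x\})\mid D],\qquad V_k(D)=\sup_{x\in\mathcal A}Q_k(x).\tag{2}$$

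When $\gamma=1$, $Q_k(x)$ is the supremum of the expected total improvement over adaptive plans of $k$ evaluations that begin at $x$. In particular, $Q_2$ is the 2-OPT function of Wu and Frazier [2019] with batch size one and their separation parameter set to zero, as they set it in practice. Discounting was used by Lam et al. [2016].

The supremum in (2) may fail to be attained, so we allow a tolerance. A *$k$-step rule with tolerances $\xi_t\ge0$* chooses, after $t$ evaluations, any point with $Q_k(x)\ge V_k-\xi_t$. Exact maximization is a special case. The expected regret after $n$ evaluations is

$$r_n=\mathbb E\big[f_n^*-\min_{\mathcal A}f\big],$$

where $f_n^*$ is the best value observed. The expectation includes any randomness in the initial design.

### 2.3 Reparameterization

Evaluating at $x$ changes the posterior mean to

$$\mu+Ze,\qquad e=\kappa_x/\sigma(x),\tag{3}$$

where $Z$ is standard normal. If $x\in D$, we set $e=0$ and let $Z$ be an auxiliary standard normal. Under any sampling rule, the successive *innovations* $Z$ are independent, and the successive nonzero functions $e$ are orthonormal in $H$.

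## 3 The Regret of Look-Ahead

### 3.1 A polynomial lower bound

Suppose the posterior is nearly certain that an unevaluated vertex of $\mathcal A$ improves on $f^*$. A good plan will almost always include this vertex, so the acquisition function mainly decides *when* to evaluate it.

It can be better to try an unlikely point elsewhere first. If that gamble fails, the last step collects the improvement at the vertex. If it succeeds, the last step refines the new discovery. But the rule replans after every evaluation, so the last step keeps receding.

Evaluating the vertex first has an advantage too, because it provides information. Both advantages are exponentially small. The proof identifies states in which the advantage of postponing is the larger one, and shows that the rule remains in such states.

**Theorem 1.** *We assume the model of Sect. 2.1, and that:*

- *the depth $k\ge2$ is fixed and $\gamma=1$;*
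- *the first $n_0$ points are independent and uniform on $\mathcal A$, where $n_0\ge n_*:=\binom{d+p}{p}+2^d-1$.*

*Then there are constants $a,C_0$, depending only on $d,\nu,k,\mathcal A,n_0$, such that every $k$-step rule with tolerances $\xi_t\le\exp(-C_0t^{2\nu+3})$ satisfies*

$$r_n\ge n^{-a}\qquad\text{for all }n\ge n_0.$$

The proof is in Appendix A.

### 3.2 Discounting

A discount makes postponement costly. The next theorem shows that any discount suffices, so $\gamma=1$ is the only value for which the lower bound holds.

**Theorem 2.** *We assume the model of Sect. 2.1, and that:*

- *$k\ge1$ and $0\le\gamma<1$;*
- *the initial design has a fixed size $n_0\ge1$ and is independent of $f$.*

*Then there is $b>0$, depending only on $d,\nu,\mathcal A$, such that every $k$-step rule with tolerances $\xi_t\le e^{-t}$ satisfies $r_n\le\exp(-n^b)$ for all sufficiently large $n$.*

The proof is in Appendix B.

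## 4 An Example in One Dimension

Wu and Frazier [2019] compare methods by their *gap* [Huang et al., 2006], the fraction of the possible improvement that they achieve. In the following example EI has gap $1$ and look-ahead has gap $0$. For the Matérn 5/2 kernel it uses five observations.

**Theorem 3.** *We assume the model of Sect. 2.1 with $d=1$, a fixed depth $k\ge2$, and $\gamma=1$. There is a constant $C_0$ such that, for each $n\ge1$, some data set of $p+3$ observations has the following property. For any $k$-step rule with tolerances at most $\exp(-C_0n^{2\nu+3})$, with posterior probability at least $1-e^{-n}$:*

- *the unique maximizer of EI is the global minimizer of $f$, and evaluating it improves on $f^*$ by at least $n$ prior standard deviations;*
- *none of the next $n$ evaluations of the $k$-step rule improves on $f^*$.*

The data, constructed in Appendix C, imply a deep and narrow well at the endpoint $0$. They depend on $n$ and are very atypical under the prior.

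A looser tolerance gives no guarantee either. For these data, every $x$ satisfies

$$\mathrm{EI}(0)\le Q_k(x)\le \mathrm{EI}(0)+\mathbb E[f(0)-\min f\mid D],$$

and the last term is at most $Ce^{-cn^2}$. With a tolerance of that size, every point is an admissible first choice.

## 5 Conclusions

In the setting of Theorem 1, no improvement in acquisition-function optimization and no increase in fixed depth gives undiscounted look-ahead the convergence rate of EI. Any fixed discount restores stretched-exponential convergence.

The lower bounds have limits.

- They concern the best observed value and a depth that stays fixed. They do not cover shortening the horizon at the end of a known budget, or reporting an unevaluated point.
- Theorem 1 relies on initial designs of polynomially small probability, and its exponent is large. It makes no prediction about typical short runs.
- We do not treat batches, estimated hyperparameters, or the Latin hypercube initialization used in the experiments of Wu and Frazier [2019].
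- We do not prove a polynomial upper bound for $\gamma=1$.

---

# Supplementary Material

The positive constants $c,C$ may change from line to line. They depend only on $d,\nu,\mathcal A$ and, in Appendices A and C, on $k$ and $n_0$. We use three standard facts.

- **(F1)** Every $\varphi\in H$ satisfies $|\varphi|\le\|\varphi\|$. By Sobolev embedding, its derivatives of order at most $p$ are bounded and $1/2$-Hölder, with constants $C\|\varphi\|$. Its degree-$p$ Taylor remainder at distance $s$ is therefore at most $C\|\varphi\|s^\nu$.
- **(F2)** For fixed $\psi\in C_c^\infty$ and $0<\delta\le1$, we have $\|\psi(\cdot/\delta)\|\le C\delta^{-\nu}$.
- **(F3)** Sample paths of $f$ lie in $C^{1,1/4}(\mathcal A)$, and their norm in this space has Gaussian tails (Kolmogorov's criterion and Fernique's theorem).

## A Proof of Theorem 1

Fix a set $Y$ of $\binom{d+p}{p}$ points in $\{y\in(0,\infty)^d:1/2<|y|<1\}$ that is unisolvent for polynomials of degree at most $p$. An *$h$-cluster* is a set $hY'$, where $Y'$ is obtained by moving each point of $Y$ by at most a small constant $c_0$. We choose $c_0$ so that all such $Y'$ remain in the same region and are uniformly unisolvent.

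Call a data set, with posterior mean $\mu$ and $\tau:=\mu(0)$, *$(N,h)$-regular* if:

- **(a)** $D$ has at most $N$ points, including an $h$-cluster and a point within $h$ of each nonzero vertex of $\mathcal A$;
- **(b)** $|\mu|\le N$ on $\mathcal A$, and some $\mu^\circ\in H$ with $\|\mu^\circ\|\le N$ agrees with $\mu$ on $\{x\in\mathcal A:|x|\ge h\}$;
- **(c)** both $\mu(x)$ and $\mu^\circ(x)$ are at least $\tau+|x|$, for every $x\in D$ and every $x\in\mathcal A$ with $|x|\le N^{-3}$.

For Theorem 1 we will take $\mu^\circ=\mu$. The extra freedom is needed for Theorem 3.

**Proposition 1.** *Let $k\ge2$ and $\gamma=1$. There are constants $a_0\ge5$ and $N_0$ such that, if $N\ge N_0$, $0<h\le N^{-a_0}$ and the data are $(N,h)$-regular, then*

$$Q_k(x)\le V_k-\exp(-N^{2\nu+3})\qquad\text{for all }x\in\mathcal A\text{ with }|x|\le\sqrt h.$$

We first prove three lemmas. The first bounds the information that an evaluation near the origin gives about distant points, whatever else has been observed.

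**Lemma 1.** *There is $\alpha>0$ such that, if $D$ contains an $h$-cluster with $h\le1$, then for all $x,y\in\mathcal A$ and $\varphi\in H_D$,*

$$|\nabla\varphi(x)|\le C\|\varphi\|(|x|+h)^{1/2},\qquad |\varphi(x)|\le C\|\varphi\|(|x|+h)^{3/2},\tag{4}$$

$$|K_D(x,y)|\le C\Big(\frac{|x|+h}{|y|+h}\Big)^{\alpha}\sigma(x)\sigma(y).\tag{5}$$

*Proof.* By (F1), the degree-$p$ Taylor polynomial of $\varphi$ at $0$ is $O(\|\varphi\|h^\nu)$ on the cluster. By unisolvence, its coefficients of degree $j$ are $O(\|\varphi\|h^{\nu-j})$. The cases $j=0,1$ and the Hölder continuity of $\nabla\varphi$ give (4).

For (5), let $d'$ be the odd number in $\{d,d+1\}$. Matérn kernels restrict to Matérn kernels, so we may work in $\mathbb R^{d'}\supseteq\mathbb R^d$, and we keep the names $H$ and $H_D$. Now $s=\nu+d'/2$ is an integer, and $\|\varphi\|^2=\sum_{|\beta|\le s}c_\beta\|\partial^\beta\varphi\|_{L^2}^2$ with $c_\beta>0$.

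If $d'>d$, add fixed points of the unit ball to $Y$ to make it unisolvent in $\mathbb R^{d'}$. For small $c_0$, adding the same points to $Y'$ gives a uniformly unisolvent set $\hat Y$. If $d'=d$, put $\hat Y=Y'$.

*A decomposition.* For $\varphi\in H_D$, let $\Pi\varphi$ be its polynomial interpolant of degree at most $p$ on $h\hat Y$. It vanishes on the cluster, and hence on $\mathbb R^d$. Comparison with the Taylor polynomial, as above, shows that its coefficients are $O(\|\varphi\|)$. Fix $\chi\in C_c^\infty$ equal to $1$ on the unit ball, and write

$$\varphi=\psi+g,\qquad g=\chi\,\Pi\varphi.$$

Then $\psi$ vanishes on $D\cup h\hat Y$, and $\|\psi\|+\|(1-\Delta)^sg\|_{L^2}\le C\|\varphi\|$.

*A weighted bound.* Put $\rho=(|x|^2+h^2)^{1/2}$. We claim that

$$\|\rho^{-j}\partial^\beta\psi\|_{L^2}\le C\|\psi\|\qquad(j\ge0,\ j+|\beta|\le s).\tag{6}$$

The case $j=0$ is clear, so it suffices to treat $j=s-|\beta|$. Hardy's inequality states that

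$$\big\||x|^{-j}u\big\|_{L^2}\le \frac{2}{|d'-2j|}\big\||x|^{1-j}\nabla u\big\|_{L^2}$$

for smooth $u$, provided either $2j>d'$ and $u(0)=0$, or $2j<d'$ and $u$ has compact support.

Let $P$ be the degree-$p$ Taylor polynomial of $\psi$ at $0$. Take $u=\partial^\beta(\psi-P)$, noting that $2(s-|\beta|)>d'$ exactly when $|\beta|\le p$. Iterating Hardy's inequality gives $\||x|^{|\beta|-s}\partial^\beta(\psi-P)\|_{L^2}\le C\|\psi\|$. This holds first on $C_c^\infty$, and then on $H$ by density.

Because $\psi$ vanishes on $h\hat Y$, the coefficient bounds give $|\partial^\beta P|\le C\|\psi\|h^{1/2}\rho^{p-|\beta|}$. Finally $h\int\rho^{2p-2s}=h\int\rho^{-d'-1}\le C$. This proves (6).

*Conjugation.* Let $w=\rho/(1+\rho)$ and $T_z\varphi=w^z\psi+g$. The maps $T_z$ preserve $H_D$ and satisfy $T_zT_{z'}=T_{z+z'}$. On $\mathbb R^d$ they act as multiplication by $w^z$.

Let $|z|\le1$. We have $|\partial^\beta\log w|\le C\rho^{-|\beta|}$ for $1\le|\beta|\le s$. The Leibniz rule and (6) therefore give

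$$\|w^{-z}\partial^\beta(w^z\psi)-\partial^\beta\psi\|_{L^2}\le C|z|\|\varphi\|\qquad(|\beta|\le s).$$

Hence $\langle w^z\psi,w^{-z}\psi\rangle=\|\psi\|^2+O(|z|\|\varphi\|^2)$.

Also $|w^z+w^{-z}-2|\le|z|(1+\rho^{-1})$. Moving all derivatives onto $g$ and using (6) gives $\langle(w^z+w^{-z}-2)\psi,g\rangle=O(|z|\|\varphi\|^2)$. Thus, for a small constant $\alpha>0$,

$$\langle T_\alpha\varphi,T_{-\alpha}\varphi\rangle\ge\tfrac12\|\varphi\|^2.$$

Take $\varphi=T_\alpha\kappa_x$. The left side is $\langle T_{2\alpha}\kappa_x,\kappa_x\rangle=w(x)^{2\alpha}\sigma(x)^2$. By (1),

$$w(y)^\alpha|K_D(x,y)|=|\varphi(y)|\le\sigma(y)\|\varphi\|\le\sqrt2\,w(x)^\alpha\sigma(x)\sigma(y).$$

Since $w(x)$ is comparable to $|x|+h$ on $\mathcal A$, (5) follows. $\square$

The next two lemmas show that a new discovery away from the vertices is worth refining. They apply to any GP with mean $\mu\in H$ and kernel $K_D$, with $f^*=\min\mu(D)$. Write

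$$\Lambda=1+\|\mu\|,\qquad M=\max_{\mathcal A}\mathrm{EI},\qquad U=\sum_{v\text{ a vertex}}\mathrm{EI}(v).$$

By (F1), EI is $C\Lambda$-Lipschitz and $M\le C\Lambda$.

**Lemma 2.** *Suppose $x\in D$ is at distance at least $\delta\in(0,1]$ from the other points of $D$ and from all vertices. Then*

$$M\ge c\,\delta^{3\nu-3}\Lambda^{-2}-(\mu(x)-f^*).$$

*Proof.* Along some coordinate, we can move from $x$ by $\delta/\sqrt d$ in either direction within $\mathcal A$. Choose the direction in which the derivative of $\mu$ at $x$ is nonpositive. Let $y$ be the point at distance $s=c_1\delta^{2\nu-2}\Lambda^{-2}$ in that direction. For small $c_1$ we have $s\le\delta/(2\sqrt d)$.

Let $\psi$ be supported in the open unit ball and equal to the chosen signed coordinate on the ball of radius $1/2$. Using $\delta^\nu\psi((\cdot-x)/\delta)$ in (1), with (F2), gives $\sigma(y)\ge c\delta^{\nu-1}s$.

By (F1), $\mu(y)-\mu(x)\le C\Lambda s^{3/2}$, which is at most $\sigma(y)$ if $c_1$ is small. Thus $\mathbb E(\mu(x)-f(y))^+\ge c\sigma(y)$. Lowering the threshold from $\mu(x)$ to $f^*$ loses at most $\mu(x)-f^*$. $\square$

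**Lemma 3.** *For each $j\ge0$ there is a constant $\Gamma_j\ge1$ with the following property. Suppose $0<\varepsilon\le1/2$, $M\ge\varepsilon$ and $\Lambda\le1/\varepsilon$. After $j$ further evaluations under any rule, the maximal EI satisfies $\mathbb E M_j\ge\varepsilon^{\Gamma_j}-U$.*

*Proof.* Put $\bar\nu=3\nu-1$. We first show that one evaluation, at any $x$, gives

$$\mathbb EM_1+U\ge c\,(M/\Lambda^2)^{\bar\nu}.\tag{7}$$

The old maximizer of EI can still be evaluated next, so $M\le\mathrm{EI}(x)+\mathbb EM_1$. Hence (7) is immediate unless $\mathrm{EI}(x)\ge M/2$ and $U\le M/4$.

In that case, the Lipschitz bound places $x$ at distance at least $\delta=cM/\Lambda$ from $D$ and from the vertices. Let $I=(f^*-f(x))^+\le2\Lambda_1$. By Cauchy–Schwarz and (3),

$$M^2/4\le(\mathbb EI)^2\le\mathbb E[1_{I>0}\Lambda_1^{-2}]\;\mathbb E[I^2\Lambda_1^2]\le C\Lambda^4\,\mathbb E[1_{I>0}\Lambda_1^{-2}].$$

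On $\{I>0\}$, Lemma 2 gives $M_1\ge c\delta^{3\nu-3}\Lambda_1^{-2}$. Taking expectations proves (7).

Now apply (7) after $j$ evaluations. We have $\mathbb EU_j\le U$, because the best observed value only decreases. Also $\Lambda_j\le\Lambda+\sum_{i\le j}|Z_i|$. Hölder's inequality then gives

$$\mathbb EM_{j+1}+U\ge c_j(\varepsilon^2\,\mathbb EM_j)^{\bar\nu}.$$

We induct from $\Gamma_0=1$. If $U\ge\varepsilon^{\Gamma_j}/2$, the claim for $j+1$ is trivial once $\Gamma_{j+1}\ge\Gamma_j+1$. Otherwise $\mathbb EM_j\ge\varepsilon^{\Gamma_j}/2$, and the last display proves it for a large enough $\Gamma_{j+1}$. $\square$

### A.1 Proof of Proposition 1

Set

$$R=N^{\nu+2},\qquad \zeta=R^{-3},\qquad \lambda_1=\zeta/4,\qquad \lambda_i=\lambda_{i-1}^J\ \ (2\le i\le k),\qquad \eta=\lambda_k/2.$$

The constant $J\ge9\nu$ is chosen in Step 4. We then choose $a_0$, and finally $N_0$, sufficiently large. In particular, $Rh$ and $R(\sqrt h/\zeta)^\alpha$ are smaller than any required constant multiple of $\eta$. We write $o$ for any error bounded by $N^Ce^{-R^2/4}$.

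Call $x\in\mathcal A$ *near* if $|x|\le\zeta$, and *far* otherwise. Suppose $\varphi\in H_D$ and $\|\varphi\|\le(k+1)R$. By (4), $|\varphi(0)|\le\eta/2$, and $|\nabla\varphi|\le1/2$ at near points. Together with (c), this gives

$$\min\{\mu(x),\mu^\circ(x)\}+\varphi(x)\ge\tau+\varphi(0)+|x|/2\qquad\text{for near }x.\tag{8}$$

Let $T=\min(f^*,f(0))$. Since $f^*\ge\tau$, we have $|T-\tau|\le|f(0)-\tau|$. For a plan $\pi$ of $k$ evaluations, with final best value $f^*_\pi$, define

$$G(\pi)=\mathbb E[T-f_\pi^*],\qquad G^*=\sup_\pi G(\pi).$$

The expected improvement of $\pi$ is $\mathrm{EI}(0)+G(\pi)$. So it suffices to prove $G^*-G(\pi)\ge\exp(-N^{2\nu+3})$ for every deterministic plan $\pi$ whose first point satisfies $|x_1|\le\sqrt h$. Randomized plans cannot exceed $G^*$.

**Step 1: a gamble is available.** Some $y\in\mathcal A$ is at distance at least $c/N$ from $D$. By (1) and (F2), $\sigma(y)\ge cN^{-\nu}$, while $\mu(y)-\tau\le2N$. Evaluating $y$ and then $0$ shows that

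$$G^*\ge\mathbb P(f(y)\le\tau-2)-\mathbb P(T<\tau-1)\ge p_0:=\exp(-CN^{2\nu+2}).\tag{9}$$

Here the subtracted probability is $o$, because $\sigma(0)\le Ch^{3/2}$.

**Step 2: omitting the first evaluation.** Write the points of $\pi$ as functions of its innovations, $x_j=x_j(Z_1,\dots,Z_{j-1})$. Define a plan $\pi'$ that draws an artificial $Z_1$ without evaluating $x_1$. It then evaluates $x_2,\dots,x_k$, using its own innovations as $Z_2,Z_3,\dots$ in these functions. It has one evaluation left, which we specify in Step 4.

In both experiments $(Z_1,\dots,Z_k)$ is standard normal. We couple the experiments by identifying these vectors, so that $x_2,\dots,x_k$ coincide. Let $\Omega=\{\max_{j\le k}|Z_j|\le R\}$.

Let $e_j$ and $e_j'$ be the update functions (3) for the two plans. Let $P_j$ be the orthogonal projection onto the span of $\kappa_{x_1},\dots,\kappa_{x_j}$, and let $P_j'$ omit $\kappa_{x_1}$. The difference $P_j-P_j'$ projects onto the span of $K_{D\cup\{x_2,\dots,x_j\}}(\cdot,x_1)$. Applying (5) to this enlarged set gives, for every far $y$,

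$$\|(P_j-P_j')\kappa_y\|\le\theta:=C(\sqrt h/\zeta)^\alpha.$$

Since $(P_j-P_{j-1})\kappa_y=e_j(y)e_j$, and likewise for $\pi'$, we obtain

$$|e_1(y)|\le\theta,\qquad\|e_j(y)e_j-e_j'(y)e_j'\|\le2\theta\quad(j\ge2).$$

Moreover $\langle e_j,e_j'\rangle\ge0$, because $e_j$ is orthogonal to the range of $P_{j-1}'$ and $\langle e_j,\kappa_{x_j}\rangle\ge0$. Unit vectors $e,e'$ with nonnegative inner product satisfy $|u-u'|\le\sqrt2\|ue-u'e'\|$ for all real $u,u'$. Hence $|e_j(y)-e_j'(y)|\le3\theta$. This also holds if either function is zero.

It follows that on $\Omega$, the values that the two plans observe at each far point differ by at most $3kR\theta\le\eta$.

**Step 3: an upper bound for $\pi$.** Let $m$ be the smallest value that $\pi'$ observes at a far point among $x_2,\dots,x_k$. Set $m=\infty$ if there is none.

For analysis only, append an evaluation at $0$ to $\pi$. If all $k+1$ innovations are at most $R$ in absolute value, then $T\le f(0)\le\tau+\eta$, and (8) shows that no near value seen by $\pi$ is below $f(0)$. On the complementary event, use $|T-f_\pi^*|\le2(N+\sum_{j\le k+1}|Z_j|)$ and Cauchy–Schwarz. With Step 2, this gives

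$$G(\pi)\le\mathbb E[(\tau+2\eta-m)^+1_\Omega]+o.$$

From now on we work in the experiment of $\pi'$, and let $\mathcal F_i=\sigma(Z_1,\dots,Z_i)$. For $2\le i\le k$, let $E_i\in\mathcal F_i$ be the event that:

- $|Z_1|,\dots,|Z_i|\le R$; and
- $i$ is the first index $j\ge2$ for which $x_j$ is far and $f(x_j)\le\tau+\lambda_j$.

These events are disjoint. Let $E$ be their union. On $\Omega\setminus E$ we have $m>\tau+\lambda_k=\tau+2\eta$. Therefore

$$G(\pi)\le\sum_{i=2}^k\mathbb E[(\tau+\lambda_i-m)1_{E_i}]+o\le CR\,\mathbb P(E)+o.\tag{10}$$

**Step 4: the last evaluation of $\pi'$.** If $E$ does not occur, $\pi'$ evaluates $0$. Then $T-f_{\pi'}^*\ge0$.

If $E$ occurs, consider the process $f^\circ=f-\mu+\mu^\circ$, which equals $f$ at far points. Let $M^\circ$ be its maximal EI after the evaluations at $x_2,\dots,x_k$. The plan $\pi'$ evaluates a point $y$ attaining $M^\circ$. We claim that

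$$\mathbb E[(m-f(y))^+\mid\mathcal F_i]\ge3\lambda_i\qquad\text{on }E_i.\tag{11}$$

On $E_i$, the conditional mean of $f^\circ$ given $\mathcal F_i$ has norm at most $CR$, and so is $CR$-Lipschitz. It is at most $\tau+\lambda_i$ at $x_i$. It is at least $\tau+\lambda_{i-1}$ at:

- the earlier far evaluations, by the definition of $E_i$;
- the far points of $D$, by (c);
- the nonzero vertices, by (a), (c) and the Lipschitz bound;
- the points of $\mathcal A$ with $|x|=\zeta$, by (8).

Thus $x_i$ is at distance at least $\delta=c\lambda_{i-1}/R$ from all these points. By convexity of $\mathcal A$, it is at least this far from every near point as well.

All other values of $f^\circ$ observed so far are at least $\tau-\eta$. By Lemma 2, the maximal EI of $f^\circ$ at this time is at least

$$c\delta^{3\nu-3}R^{-2}-2\lambda_i\ge\varepsilon:=\lambda_{i-1}^{9\nu}.$$

Here we used $\lambda_{i-1}\le1/R$ and $J\ge9\nu$.

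At every vertex, the conditional mean is at least $\tau-\eta$ and the standard deviation is at most $Ch$. Hence $U\le C\lambda_i$. Lemma 3 now gives

$$\mathbb E[M^\circ\mid\mathcal F_i]\ge\lambda_{i-1}^{J-1}-C\lambda_i,\qquad\text{where }J:=1+9\nu\max_{j\le k}\Gamma_j.\tag{12}$$

We transfer this bound from $f^\circ$ to $f$. If $y$ is far, then $\mathbb E[(m-f(y))^+\mid\mathcal F_k]\ge M^\circ$, because the best observed value of $f^\circ$ is at most $m$. If $y$ is near and $\Omega$ holds, then (4) and (8) give

$$M^\circ\le\lambda_i+\eta+\mathbb E_Z\big(C(|y|+h)^{3/2}Z-|y|/2\big)^+\le3\lambda_i.$$

Indeed, the expectation is at most $Ch^{3/2}$ when $|y|\le h$, and at most $e^{-c/\zeta}$ otherwise. Finally, $\mathbb E[M^\circ1_{\Omega^c}\mid\mathcal F_i]=o$ on $E_i$.

By (12), the left side of (11) is therefore at least $\lambda_{i-1}^{J-1}-C\lambda_i$. This exceeds $3\lambda_i$ for large $N$, which proves (11).

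**Step 5: comparing the plans.** On $E_i$ we have $\mathbb E[T\mid\mathcal F_i]\ge\tau-\eta$ and $f^*_{\pi'}\le m-(m-f(y))^+$. By (11),

$$G(\pi')\ge\sum_{i=2}^k\mathbb E[(\tau-\eta-m+3\lambda_i)1_{E_i}].$$

Combining this with (9) and (10),

$$G^*-G(\pi)\ge\max\{\lambda_k\mathbb P(E),\ p_0-CR\,\mathbb P(E)\}-o\ge\frac{c\lambda_kp_0}{R}-o.$$

The ratio $\lambda_k/R$ is at least a fixed negative power of $N$, and $R^2=N^{2\nu+4}$. So the right side exceeds $\exp(-N^{2\nu+3})$ for large $N$. $\square$

### A.2 Completing the proof of Theorem 1

Consider the event

$$F=\{f(x)\ge f(0)+2|x|\text{ for all }x\in\mathcal A\}.$$

Some element of $H$ equals $3\sum_ix_i$ on $\mathcal A$, and every $C^1(\mathcal A)$-neighborhood of an element of $H$ has positive prior probability. Hence $\mathbb P(F)>0$.

Let $Z_1,Z_2,\dots$ be the innovations of the whole run, including the initial design. Choose $C_1\ge N_0$ so large that, conditionally on any initial locations, the event

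$$F'=F\cap\{\|f\|_{C^{1,1/4}}\le C_1\}\cap\{Z_i^2\le C_1^2i\text{ for all }i\}$$

has probability at least $\mathbb P(F)/2$. On $F'$, the posterior mean after $t$ evaluations satisfies $\|\mu_t\|\le N_t:=C_1t$.

Fix $n$ and set $h=N_n^{-a_0}$. With probability at least $ch^{dn_*}$, the initial design contains an $h$-cluster and a point within $h$ of each nonzero vertex, and all its points have norm at least $h/2$.

On the intersection of this event with $F'$, we show by induction that the first $n$ points all have norm at least $h/2$. Suppose this holds for the first $t$ points, where $n_0\le t<n$. Conditions (a) and (b) hold with $N=N_t$ and $\mu^\circ=\mu_t$.

To check (c), note that $\mu_t-f$ vanishes on the cluster and has $C^{1,1/4}$-norm at most $CN_t$. Its linear Taylor polynomial at $0$ is thus $O(N_th^{5/4})$ on the cluster. Unisolvence gives

$$|\mu_t(0)-f(0)|\le CN_th^{5/4}\le h/2,\qquad|\nabla\mu_t(0)-\nabla f(0)|\le CN_th^{1/4}\le1/2.$$

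The first bound gives $f(x)\ge\mu_t(0)+|x|$ at every evaluated point. On $F$, each $\partial_if(0)$ is at least $2$. The second bound and (F1) then give $\partial_i\mu_t(x)\ge1$ whenever $|x|\le N_t^{-3}$. This proves (c).

Choose $C_0>C_1^{2\nu+3}$, so that $\xi_t<\exp(-N_t^{2\nu+3})$. By Proposition 1, the next point has norm greater than $\sqrt h$. This completes the induction.

On this event the regret after $n$ evaluations is at least $h$. Hence $r_n\ge ch^{1+dn_*}$. Since $n\ge3$, this is at least $n^{-a}$ for a suitable constant $a$. $\square$

## B Proof of Theorem 2

We first show that the maximal EI controls the expected regret up to logarithmic factors. Let $M_t$ be the maximal EI after $t$ evaluations.

**Lemma 4.** *There is $\varepsilon_0>0$ such that, for any sampling rule, any $t\ge1$ and any $\varepsilon\in(0,\varepsilon_0)$, with $L=\log(1/\varepsilon)$,*

$$r_t\le L^C\,\mathbb EM_t+CL\varepsilon.$$

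*Proof.* Let $X\subset\mathcal A$ be an $\varepsilon$-net with at most $C\varepsilon^{-d}$ points, and let $\hat x$ minimize $f$ on $X$. By (F3), $\mathbb E[f(\hat x)-\min f]\le C\varepsilon$. A *level* is a number $s=2^{-j}\in[\varepsilon,1]$ with $j$ an integer. There are $O(L)$ levels.

We use the following shift inequality, where $\Psi$ is either the standard normal cdf or the function $z\mapsto\mathbb E(z+Z)^+$:

$$\Psi(z+2/L)\le C\Psi(z)+e^{-L^2/2}.\tag{13}$$

It holds because $\Psi$ is increasing, $\Psi(-L)\le e^{-L^2/2}$, and $(\log\Psi)'\le CL$ on $[-L-1,\infty)$.

*Few cubes are nearly optimal.* For each level $s$, partition space into cubes of side $\delta$, where $c_2\delta^\nu=4L^2s$ and $c_2$ is a small constant. We claim that, except with probability $Ce^{-L^2}$,

$$\{x\in X:f(x)\le f(\hat x)+4Ls\}\ \text{ meets at most }C_2L^2\text{ cubes}.\tag{14}$$

This is trivial if $\delta>1$. Otherwise, color the cubes periodically with $3^d$ colors. Consider the cubes $S$ of one color that meet $X$. Take translates $\varphi_S$ of one rescaled smooth bump, with disjoint supports and $\varphi_S=1$ on $S$. Then

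$$\Big\|\sum_Su_S\varphi_S\Big\|^2\le C\delta^{-2\nu}\sum_Su_S^2.$$

This follows from the disjoint supports at integer Sobolev orders, and from interpolation at the others. By duality, $K-c_2^2\delta^{2\nu}\sum_S\varphi_S\otimes\varphi_S$ is positive semidefinite for small $c_2$.

On $X$, the process $f$ thus has the law of $\tilde f+4L^2s\sum_SW_S\varphi_S$, where the $W_S$ are standard normals, independent of one another and of $\tilde f$. Given $\tilde f$, the minima $m_S=\min f(S\cap X)$ are independent normals with standard deviation $4L^2s$.

We may assume there are more than $L^2$ such cubes. Conditionally on $\tilde f$, choose $u$ with $\sum_S\mathbb P(m_S\le u)=L^2$. Then $f(\hat x)\le u$ except with probability $e^{-L^2}$. By (13), $\sum_S\mathbb P(m_S\le u+4Ls)\le CL^2$. A Chernoff bound and a union bound over the colors prove (14).

*A small set of candidates.* Now let $\mu,\sigma,\kappa$ describe the posterior after $t$ evaluations. Define

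$$X_s=\{x\in X:s/2<\sigma(x)\le s\},\qquad X_s'=\{x\in X_s:\mu(x)\le\min\mu(X_s)+2Ls\}.$$

Call a level *sparse* if $X_s'$ meets at most $C_2L^2$ of that level's cubes. This property is determined by the data.

For a sparse level, divide each of these cubes into at most $L^C$ subcubes of side at most $c(s/L^2)^{1/\nu}$. By the dual form of the Taylor bound in (F1), the vectors $\kappa_x$ for $x$ in one subcube lie within $s/(4L^2)$ of a subspace of dimension at most $\binom{d+p}{p}$. On $X_s$ they have norm at most $s$.

We can therefore partition $X_s'$ into at most $L^C$ pieces, on each of which $\|\kappa_x-\kappa_y\|\le s/L^2$. Let $Y_s$ contain one minimizer of $\mu$ from each piece. Let $y_0$ minimize $\mu$ on $\{x\in X:\sigma(x)\le\varepsilon\}$. If that set is empty, we omit $y_0$ below.

*Bounding the regret.* Consider the event that (14) holds at every level and that, for all $x,y\in X$,

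$$|(f-\mu)(x)|\le L\sigma(x),\qquad|(f-\mu)(x)-(f-\mu)(y)|\le L\|\kappa_x-\kappa_y\|.$$

Its complement has probability at most $C\varepsilon^{-2d}e^{-L^2/2}$. By Cauchy–Schwarz, the complement contributes at most $\varepsilon$ to $r_t$.

On this event, suppose $\hat x\in X_s$. Then $\hat x\in X_s'$, and $f\le f(\hat x)+4Ls$ on $X_s'$. So $s$ is sparse, and some $y\in Y_s$ has $f(y)\le f(\hat x)+s/L$. If instead $\sigma(\hat x)\le\varepsilon$, then $f(y_0)\le f(\hat x)+2L\varepsilon$. In both cases,

$$f_t^*-f(\hat x)\le2L\varepsilon+(f_t^*-f(y_0))^++\sum_{s\text{ sparse}}\ \sum_{y\in Y_s}(f_t^*+s/L-f(y))^+.$$

For $y\in Y_s$ we have $s/L\le2\sigma(y)/L$. By (13), each positive part has conditional expectation at most $CM_t+e^{-L^2/2}$ given the data. There are at most $L^C$ such terms, which proves the lemma. $\square$

We now prove the theorem. Let $v_t$ be the expectation of $V_k$ after $t\ge n_0$ evaluations, so that $\mathbb EM_t\le v_t\le r_t$. The expected EI of the next point is $r_t-r_{t+1}$. Since $V_{k-1}\le V_k$, (2) gives

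$$v_t\le r_t-r_{t+1}+\gamma v_{t+1}+\xi_t.$$

Sum from $t$ to $t+j$ and use $v_{t+j+1}\le r_{t+j+1}$. This yields

$$(1-\gamma)\sum_{i=t}^{t+j}\mathbb EM_i\le r_t+2e^{-t}.\tag{15}$$

Suppose $r_n>\exp(-n^b)$, where $0<b<1$ and $n$ is large. Apply Lemma 4 with $L=2n^b$. Since $r_t$ is nonincreasing, we get $\mathbb EM_t\ge r_t/L^{C_3}$ for all $t\le n$, with $C_3$ independent of $b$.

Let $j=\lceil4L^{C_3}/(1-\gamma)\rceil$. For $n/2\le t\le n-j$, the right side of (15) is at most $2r_t$, so $r_{t+j}\le r_t/2$. Hence $r_n\le C2^{-n/(2j)}$. If $b<1/(C_3+1)$, this contradicts $r_n>\exp(-n^b)$ for large $n$. $\square$

## C Proof of Theorem 3

Here $\mathcal A=[0,\ell]$ and $K(x,y)=q(|x-y|)e^{-|x-y|}$, where $q$ is a polynomial of degree $p$.

**The data.** Let $y_i=\frac12+\frac{i+1}{2p+6}$ for $0\le i\le p+1$, and take $Y=\{y_0,\dots,y_p\}$ in Appendix A. For a large constant $C_4$, set

$$B=C_4n,\qquad N=2B,\qquad h=N^{-a_0}.$$

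Define

$$W(x)=\sum_{i=0}^{p+1}w_iK(x,hy_i),\qquad w_i=(-1)^{p+1-i}\binom{p+1}{i}e^{-hy_i},\qquad\mu_0=-B\,\frac{W}{W(0)}.$$

We check below that $W(0)\ne0$. The data are the values of $\mu_0$ at $hy_0,\dots,hy_{p+1}$ and $\ell$. Since $\mu_0$ is a combination of kernel functions centered at these points, it is the posterior mean.

**The shape of $\mu_0$.** A difference of order $p+1$ annihilates $q$, so $\sum_iw_iq(x-hy_i)e^{-(x-hy_i)}=0$ for all $x$. Subtracting this from $W$ gives

$$W(x)=\sum_iw_i\,S\big((hy_i-x)^+\big),\qquad S(u)=q(u)e^{-u}-q(-u)e^{u}.$$

In particular, $W=0$ on $[h,\ell]$. The kernel is $2p$ times, but not $2p+1$ times, differentiable on the diagonal. Hence the odd analytic function $S$ has a zero of order exactly $2p+1$ at $0$.

As $h\to0$, the function $u\mapsto h^{-2p-1}W(hu)$ therefore converges in $C^1[0,1]$ to a nonzero multiple of the $(p+1)$-st difference in $y$ of $((y-u)^+)^{2p+1}$. That difference is a positive multiple of

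$$w_*(u)=\int\big((y-u)^+\big)^p\,\beta(y)\,dy,$$

where $\beta$ is the B-spline probability density with knots $y_0,\dots,y_{p+1}$.

The function $w_*$ is convex and nonincreasing, with $w_*(y_0)>0$ and $w_*(1)=0$. So $0\le w_*(u)\le(1-u)w_*(0)$. For small $h$, it follows that $W(0)\neq0$ and that, for a constant $c_3\in(0,1/4]$,

$$|\mu_0|\le\tfrac32B,\qquad|\mu_0'|\le\frac{CB}{h},\qquad\mu_0(hy_0)\le-2c_3B,\qquad\mu_0(x)\ge-B+\frac{Bx}{2h}\ \text{ on }[0,h].$$

Also $\mu_0(0)=-B$, and $\mu_0=0$ on $[h,\ell]$. Consequently, every function $u$ with $\|u-\mu_0\|_{C^1(\mathcal A)}\le c_3B$ satisfies

$$u(x)\ge u(0)+\tfrac14B\min(x/h,1)\qquad(x\in\mathcal A).\tag{16}$$

**Expected improvement.** Let $\Omega_1=\{\|f-\mu_0\|_{C^1}\le c_3B\}$. By Anderson's inequality, the tail probabilities of this norm are at most those of $\|f\|_{C^1}$ under the prior. So (F3) gives $\mathbb P(\Omega_1^c)\le Ce^{-cB^2}$.

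On $\Omega_1$, (16) shows that $0$ is the global minimizer and that $f^*-f(0)\ge B/8\ge n$. Cauchy–Schwarz on $\Omega_1^c$ then gives the bound on $\mathbb E[f(0)-\min f\mid D]$ quoted in Sect. 4.

For $x>0$,

$$\mathrm{EI}(0)-\mathrm{EI}(x)=\mathbb E\big[\min(f^*,f(x))-\min(f^*,f(0))\big].$$

On $\Omega_1$, the integrand is at least $\frac18B\min(x/h,1)$. Its absolute value is always at most $C(B+\|f-\mu_0\|_{C^1})\min(x/h,1)$. By Cauchy–Schwarz, the expectation is positive for every $x>0$ once $C_4$ is large. Thus $0$ is the unique maximizer of EI.

**Look-ahead.** Let $\mu_t$ be the posterior mean after $t$ further evaluations by the $k$-step rule. For $t\le n$ we have $\|\mu_t-\mu_0\|^2\le\sum_{i\le n}Z_i^2$. By (F1) and a chi-squared tail bound, there is an event $\Omega_2$ of probability at least $1-e^{-cB^2}$ on which

$$\|\mu_t-\mu_0\|\le B,\qquad\|\mu_t-\mu_0\|_{C^1}\le c_3B\qquad(0\le t\le n).$$

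On $\Omega_2$, each of these data sets is $(N,h)$-regular with $\mu^\circ=\mu_t-\mu_0$. Conditions (a) and (b) follow from the construction. Condition (c) for $\mu_t$ follows from (16). For $\mu^\circ$, it follows from $\mu^\circ\ge-B/4$ and $\mu_t(0)\le-3B/4$.

Take $C_0>(2C_4)^{2\nu+3}$. By Proposition 1, all $n$ evaluations lie in $(\sqrt h,\ell]$. On $\Omega_1$, their values are at least $-c_3B$, whereas $f^*\le\mu_0(hy_0)\le-2c_3B$. So none of them is an improvement.

Finally, $\mathbb P(\Omega_1\cap\Omega_2)\ge1-e^{-n}$ for large $C_4$. $\square$
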